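# Generalization Lower Bounds of Langevin Dynamics for Non-convex Learning: Overfitting at Constant Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mou, Wang, Zhai and Zheng proved that Langevin dynamics, run for time $T$ on $n$ samples at inverse temperature $\beta$, has generalization error $O(\sqrt{\beta T}/n)$ in every dimension. For a bounded objective and constant $\beta$, the growth in $T$ looks like an artifact. The landscape has no high barriers, and later work removes $T$ once weight decay is matched to the initialization.

We show that the growth is real. For every fixed $\beta>0$ we construct a $[0,1]$-valued, $1$-Lipschitz, $1$-smooth loss on which unregularized Langevin dynamics overfits by a constant at time $O(n^2)$. With a new matching upper bound, we find that in dimension $d\ge Cn\log n$ the worst-case error has exact order $\min\{1,\frac1n\sqrt{d\log(1+T/d)}\}$. The example also shows that the $1/\sqrt n$ rate in the time-discounted PAC-Bayesian bound of Mou et al. cannot be improved by any power of $n$. The construction uses the outward drift of high-dimensional Brownian motion to write the sample into the parameters and keep it there.

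## 1 Introduction

There are two explanations of why noisy gradient methods generalize on non-convex problems. The first is that training is short: Mou et al. [1] bound the error by $O(\sqrt{\beta T}/n)$, which at constant temperature permits time $o(n^2)$. The second is that the temperature is high. The Gibbs distribution of a bounded objective has error $O(\beta/n)$, and suitably regularized Langevin dynamics has small error at all times [2, 3]. If the second explanation also covered the unregularized algorithm, the first would be redundant for bounded objectives. This paper decides whether it does.

Let $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and $F_S(w)=\frac1n\sum_i f(w;z_i)$. We study
$$dw_t=-\nabla F_S(w_t)\,dt+\sqrt{2/\beta}\,dB_t,\qquad w_0\sim\mathcal N(0,\sigma_0^2I_d),\quad 0\le\sigma_0\le1, \tag{1}$$
and its generalization error $\mathrm{err}(w)=\mathbb E_z f(w;z)-F_S(w)$.

Let $\mathcal F_d$ be the class of $C^2$ losses on $\mathbb R^d$ with
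$$0\le f\le1,\qquad\|\nabla f\|\le1,\qquad\|\nabla^2f\|_{\rm op}\le1.$$
Write $\mathrm{Gen}(n,d,T)$ for the supremum of $\mathbb E[\mathrm{err}(w_T)]$ over $f\in\mathcal F_d$ and $\mathcal D$. The same loss is used for training and testing. The inverse temperature $\beta$ is an arbitrary fixed constant, and $T\ge1$.

**Theorem 1 (Lower Bound, Informal).** *For all $n,d,T$,*
$$\mathrm{Gen}(n,d,T)\gtrsim\min\Big\{1,\frac{\sqrt{\min(T,d)}}{n}\Big\}.$$
*If $d\ge Cn\log n$, then $\min(T,d)$ can be replaced by $d\log(1+T/d)$.*

**Theorem 2 (Upper Bound, Informal).** *For all $n,d,T$,*
$$\mathrm{Gen}(n,d,T)\lesssim\min\Big\{1,\frac{\sqrt{d\log(1+T/d)}}{n},\sqrt{\frac dn}\Big\}.$$

So the bound of [1] is optimal while $T\le d$. Afterwards its $T$ can be improved to $d\log(1+T/d)$, and in dimension at least $Cn\log n$ no further. The time needed to reach a small constant error is as follows.

| Dimension | Worst-case time to overfit |
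|---|---|
| $d\ge n^2$ | $\Theta(n^2)$ |
| $Cn\log n\le d\le n^2$ | $d\,(e^{\Theta(n^2/d)}-1)$ |
| $d\le cn$ | never |

The second bound of [1] is PAC-Bayesian. It discounts old gradients but has rate $1/\sqrt n$. Section 5 shows that this discounting cannot be combined with the $1/n$ rate, and transfers both theorems to SGLD with small steps.

### 1.1 Related Work

Stability analysis of stochastic gradient methods goes back to Hardt et al. [4]. Information-theoretic bounds for SGLD [5, 6] grow with time, as does the stability bound of [1]. Time-independent bounds use a confining term in the objective [2, 7, 8].

For bounded losses, the closest results assume weight decay $\lambda$ and the Gaussian initialization that it determines. Li et al. [2] obtain $e^{O(\beta)}/(n\sqrt\lambda)$. Harel et al. [3] obtain $\tilde O(\sqrt{\beta/n})$, and also treat a uniform initialization in a box. Their general theorem charges a relative entropy for a mismatched initialization, and they show that some such condition is needed for general Markov processes. To our knowledge, no example of (1) overfitting a bounded loss at constant temperature was known.

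Lower bounds are easier when the objective is unbounded. A linear objective turns (1) into a Gaussian mechanism, to which tracing arguments apply [9]. We borrow a differential identity from those arguments in Lemma 6. Annamalai [10] and Steinke et al. [11] make the last iterate of private SGD record its history. Their constructions are in discrete time and are not restricted to bounded, smooth objectives.

Our physical ingredient is classical: a periodic potential can deflect a driven Brownian particle [12, 13, 14]. We use the standard formula for motion in a tilted periodic potential [15] and the corrector method of homogenization [16]. In our setting there is no external drive, and the dimension supplies it.

The upper bound builds on Nash's entropy and moment estimates [17]. Stability of heat kernels under changes of coefficients is studied in [18]. Here we need the sharp dependence on $d$.

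### 1.2 How Can Gaussian Noise Cause Overfitting?

In high dimension the radius of a Brownian motion grows almost deterministically. In logarithmic polar coordinates this appears as a steady outward wind.

Now place low ripples across the wind. The particle lingers on their uphill sides, so it feels an average force against the wind. If the ripples are oblique, this force has a sideways component. Bending the crests along the graph of a function $\Phi$ makes the sideways force proportional to $-\nabla\Phi$. Although the ripples stay low, $\Phi$ may have very deep wells.

We use these wells as memory. Each of $k$ coordinates is first held near zero. It then passes between two families of ripples, tilted left and right, whose heights differ by an empirical mean $\bar z_l\approx\pm n^{-1/2}$. After order $n$ ripples it has moved to the side given by the sign of $\bar z_l$, and a double well keeps it there.

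Storing $k$ signs takes order $kn$ ripples and gives error $\sqrt{k/n}$. The Lipschitz constraint leaves room for order $d\log(1+T/d)$ ripples by time $T$, which gives the rate.

## 2 Preliminaries

**Notation.** Constants $c,C$ and $O(\cdot)$ depend only on $\beta$. Put $X_t=w_{\beta t}$ and $T'=T/\beta$. Then $X$ has generator $\mathcal L=\Delta-\nabla U_S\cdot\nabla$, where $U_S$ equals $\beta F_S$ up to an additive constant.

### 2.1 Stability, information and martingales

For a test loss in $[0,1]$, the quantity $|\mathbb E[\mathrm{err}(w_T)]|$ has two standard upper bounds. One is the largest total variation distance between the laws of $w_T$ on samples differing in one point [4]. The other is $\sqrt{I(S;w_T)/(2n)}$, where $I$ is mutual information [19].

We also use the exponential martingale inequalities. Let $M$ be a continuous martingale with $M(0)=0$ and $d\langle M\rangle\le C_0\,du$. For $\gamma,x,h>0$,
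$$\mathbb P\big(\exists u:|M(u)|>\tfrac\gamma2u+x\big)\le2e^{-\gamma x/C_0},\qquad \mathbb P\big(\sup_{u\le h}|M(u)|>x\big)\le2e^{-x^2/(2C_0h)}. \tag{2}$$

### 2.2 Cylinder coordinates

Let $m=d-2\ge1$ and $R>0$, and set
$$r=\|w\|,\qquad s=m\log(r/R),\qquad y=mw/r.$$
The point $y$ lies on the sphere $\mathbb S$ of radius $m$. Write $D$ for the gradient on $\mathbb R\times\mathbb S$. The polar form of the Laplacian gives $\mathcal L=(m/r)^2\mathcal G$, where
$$\mathcal G=\partial_s^2+\partial_s+\Delta_{\mathbb S}-\langle DU_S,D\,\cdot\,\rangle. \tag{3}$$
So $(s,y)$ has generator $\mathcal G$ in the time $d\tau=(m/r)^2dt$. The term $\partial_s$ is the wind. The coordinates satisfy
$$\Delta_{\mathbb S}\,y_l=-\frac{m+1}{m^2}y_l,\qquad\langle Dy_i,Dy_l\rangle=\delta_{il}-\frac{y_iy_l}{m^2}. \tag{4}$$

### 2.3 Diffusion over a ripple

Let $\mathcal A_a=\partial_\theta^2+(1-a\cos\theta)\partial_\theta$. The next lemma says that a higher ripple slows the particle more.

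**Lemma 1.** *There are smooth functions $v(a)$ and $\chi(a,\theta)$, the latter $2\pi$-periodic in $\theta$, with*
$$\mathcal A_a(\theta+\chi)=v(a),\qquad\chi(0,\cdot)=0,\qquad v(0)=1,\qquad v'(a)<0\ \text{ for }a>0.$$

*Proof.* The periodic function
$$G_a(\theta)=\int_0^\infty e^{-t+a\sin\theta-a\sin(\theta-t)}\,dt$$
solves $G_a'+(1-a\cos\theta)G_a=1$. Let $1/v(a)$ be its mean over a period, and let $\chi(a,\theta)=\int_0^\theta(v(a)G_a-1)$. The three identities follow. By the symmetry $\theta\mapsto\theta+\pi$, the number $1/v(a)$ is also the mean of $\int_0^\infty e^{-t}\cosh\big(a\sin\theta-a\sin(\theta-t)\big)dt$. This has positive derivative for $a>0$. ∎

## 3 Lower Bound for Langevin Equation

### 3.1 Constructing the Landscape

Set $A=\min(\beta,1)/6$, and let $K$ be a sufficiently large constant depending only on $\beta$. Through Proposition 1 and its supporting proofs, the constants $c,C,O(\cdot)$ do not depend on $K$.

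The construction has three parameters: the number $k$ of stored signs, the length $P$ of a band of ripples, and $m=d-2$. We call them *admissible* if
$$K^2k\le P,\qquad K^5P\log(2k)\le m\le P^2,\qquad T\ge Km\,e^{36kP/m}. \tag{5}$$
Define
$$\varepsilon=P^{-1/2},\quad W=\frac m{KP},\quad j_0=\Big\lceil\frac mP\Big\rceil,\quad N=2(j_0+k)+2,\quad\kappa=\frac{NP}m,\quad R^2=mT'e^{-18\kappa}.$$
Admissibility implies
$$k\varepsilon^2\le K^{-2},\qquad W\ge K^4\log(2k),\qquad2\le\kappa\le3+\frac{2kP}m,\qquad\frac mR\le\frac C{\sqrt K}. \tag{6}$$

The slow variables are $\zeta=s/P$ and $Y_l=\varepsilon y_l$ for $l\le k$. There are two kinds of bands:

- *Holding band* $j\ge0$ is $\{2j\le\zeta\le2j+1\}$.
- *Writing band* $l\in\{1,\dots,k\}$ is $\{2(j_0+l)-1\le\zeta\le2(j_0+l)\}$.

Choose the following smooth profiles, with first three derivatives bounded by an absolute constant.

- The bump $\omega:\mathbb R\to[0,1]$ is supported in $(0,1)$ and equals $1$ on $[\frac14,\frac34]$.
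- The switch $\omega_*:\mathbb R\to[0,1]$ is $0$ on $(-\infty,N-2]$ and $1$ on $[N-1,\infty)$.
- The single well $\phi_0$ is even, with $|\phi_0'|\le1$ and $\phi_0'=1$ on $[1,\infty)$.
- The double well $\phi_1$ is even, with $|\phi_1'|\le1$, $\phi_1'=-1$ on $[1,W-1]$, and $\phi_1'=1$ on $[W,\infty)$.

Coordinate $l$ uses the single well before its writing band and the double well after it. That is, $\phi_{j,l}=\phi_0$ if $j<j_0+l$, and $\phi_{j,l}=\phi_1$ otherwise. Put $\Phi_j=\sum_{l\le k}\phi_{j,l}(Y_l)$.

The stored signs are read through $\xi_l=\phi_0'(Y_l/K)\in[-1,1]$. For a data point $z\in\{\pm1\}^k$, with $\vartheta=1/(16\sqrt k)$, let
$$\Gamma(\xi;z)=\operatorname{Im}\prod_{l\le k}(\cos\vartheta+i\,\xi_lz_l\sin\vartheta).$$
This function is multilinear in $\xi$, and it equals $\sin(\vartheta\langle\xi,z\rangle)$ on $\{\pm1\}^k$. On the cube it satisfies $|\Gamma|\le1$, $|\partial_l\Gamma|\le\vartheta$ and $|\partial_i\partial_l\Gamma|\le\vartheta^2$.

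The loss is $f=\frac12+U/\beta$, where $U=A(U_{\rm hold}+U_{\rm write}-U_{\rm read})$ and
$$\begin{aligned}
U_{\rm hold}&=\sum_{j\ge0}\omega(\zeta-2j)\,\sin(s+\Phi_j),\\
U_{\rm write}&=\sum_{l\le k}\omega\big(\zeta-2(j_0+l)+1\big)\Big[\big(1-\tfrac{z_l}2\big)\sin\tfrac{s+y_l}2+\big(1+\tfrac{z_l}2\big)\sin\tfrac{s-y_l}2\Big],\\
U_{\rm read}&=\omega_*(\zeta)\,\Gamma(\xi;z).
\end{aligned}$$
Let $U_S$ be the sample average of $U$, and let $\bar z\in[-1,1]^k$ be the sample mean.

**Lemma 2.** *We have $f\in\mathcal F_d$ and $\|\nabla f(w;z)\|\le Cm/\|w\|$.*

*Proof.* The bands have disjoint interiors, so $|U|\le3A\le\beta/2$. Also $U=0$ for $r\le R$.

View $U$ as a function of $(s,y)\in\mathbb R^{1+d}$. Its gradient and Hessian have norm at most $C$, because $\|\nabla_y\Phi_j\|\le\sqrt k\,\varepsilon\le1$ and $k\vartheta^2\le1$. The map $w\mapsto(s,y)$ has first and second derivatives of norm at most $m/r$ and $Cm/r^2$. Hence $\|\nabla f\|\le Cm/r$ and $\|\nabla^2f\|\le Cm^2/r^2$. By (6), both are at most $1$ for $r\ge R$. ∎

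### 3.2 Estimating the Drift

We first name the two averaged forces.

In holding band $j$, let $a=A\omega(\zeta-2j)$ and $\alpha=1-v(a)\in[0,1]$. Elsewhere let $\alpha=0$.

In writing band $l$, let
$$a_\pm=A\,\omega\big(\zeta-2(j_0+l)+1\big)(1\mp\bar z_l/2),\qquad b_l=\tfrac12\big(v(a_+)-v(a_-)\big).$$
Elsewhere let $b_l=0$. By Lemma 1, $b_l\bar z_l\ge0$ and $|b_l|\le C|\bar z_l|$. On the middle half of the band, $|b_l|\ge c|\bar z_l|$.

**Lemma 3.** *For each $l\le k$ there is a smooth function $\psi_l(s,y)$ with $|\psi_l|+\|D\psi_l\|\le C$ such that, on $\mathcal R=\{\max_{i\le k}|Y_i|\le2W\}$,*
$$\mathcal G(y_l+\psi_l)=-\varepsilon\,\alpha\,\phi_{j,l}'(Y_l)+b_l+O(\varepsilon/K).$$

*Proof.* On $\mathcal R$ we have $|y_i|/m\le2\varepsilon/K$ for all $i\le k$. Two kinds of terms are $O(\varepsilon/K)$ throughout. The read-out has $\|DU_{\rm read}\|\le C(\varepsilon^2+\sqrt k\,\vartheta\varepsilon/K)$. The $s$-derivatives of $a$ and $a_\pm$ are $O(\varepsilon^2)$, and $\varepsilon\le1/K$.

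*Holding band $j$.* Put $\theta=s+\Phi_j$ and $q=\varepsilon\phi'_{j,l}(Y_l)$. By (4) and (6),
$$\|D\theta\|^2=1+O(k\varepsilon^2),\qquad\Delta_{\mathbb S}\Phi_j=O(k\varepsilon^2),\qquad\langle D\theta,Dy_l\rangle=q+O(\varepsilon/K).$$
Since $DU_S=a\cos\theta\,D\theta+O(\varepsilon/K)$, formula (3) gives
$$\mathcal Gy_l=-q\,a\cos\theta+O(\varepsilon/K),$$
$$\mathcal G\chi(a,\theta)=\mathcal A_a\chi+O(1/K)=v(a)-1+a\cos\theta+O(1/K).$$
Take $\psi_l=q\,\chi(a,\theta)$. We have $|q|\le\varepsilon$, and both $Dq$ and $\mathcal Gq$ are $O(\varepsilon^2)$. So $\mathcal G\psi_l=q(v(a)-1+a\cos\theta)+O(\varepsilon/K)$. Adding $\mathcal Gy_l$ cancels the oscillating term and leaves $-\alpha q$.

*Writing band $l$.* Put $\theta_\pm=(s\pm y_l)/2$, so that the ripple potential is $a_+\sin\theta_++a_-\sin\theta_-$. By (4), up to errors $O(\varepsilon/K)$,
$$\|D\theta_\pm\|^2=\tfrac12,\qquad\langle D\theta_+,D\theta_-\rangle=0,\qquad(\partial_s^2+\partial_s+\Delta_{\mathbb S})\theta_\pm=\tfrac12.$$
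Therefore
$$\mathcal G\big(\theta_\pm+\chi(a_\pm,\theta_\pm)\big)=\tfrac12v(a_\pm)+O(\varepsilon/K).$$
As $y_l=\theta_+-\theta_-$, we take $\psi_l=\chi(a_+,\theta_+)-\chi(a_-,\theta_-)$.

*Everywhere else.* The ripples do not involve $y_l$, so (4) gives $\mathcal Gy_l=O(\varepsilon/K)$. Take $\psi_l=0$.

The pieces join smoothly, because the amplitudes vanish near the band edges and $\chi(0,\cdot)=0$. The bounds on $\psi_l$ and $D\psi_l$ hold everywhere, since all the phases have bounded gradient. ∎

### 3.3 Writing and Keeping the Signs

Fix $S$, and let $t_R$ be the first time that $\|X_t\|=R$. From then on we use the slow time $u=\varepsilon^2\tau$, starting at $u=0$. Since $|\partial_sU_S|\le A+C\varepsilon^2\le\frac12$,
$$d\zeta=\mu\,du+\sqrt2\,\varepsilon\,dB_u,\qquad\tfrac12\le\mu\le\tfrac32,\qquad\zeta(0)=0. \tag{7}$$

Let $\gamma=(1-v(A))/96$. Let $M_l$ be the martingale part of $\varepsilon(y_l+\psi_l)$, so that $d\langle M_l\rangle\le C\,du$. Until the process leaves $\mathcal R$, Itô's formula and Lemma 3 give, for $u\le u'$,
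$$\Big|Y_l(u')-Y_l(u)-\int_u^{u'}\!\Big(\frac{b_l}\varepsilon-\alpha\phi'_{j,l}(Y_l)\Big)-\big(M_l(u')-M_l(u)\big)\Big|\le\frac\gamma4(u'-u)+1. \tag{8}$$

The next lemma lists the events we need. Its proof is in the appendix.

**Lemma 4.** *Fix $l\le k$. With probability at least $0.999$, (E1) and (E2) below hold. With probability at least $0.998$, all five hold. Times range over $0\le u\le u'\le40N$.*

- (E1) $\|X_0\|<R$ *and* $t_R\le T'/2$.
- (E2) $\frac14(u'-u)-\frac14\le\zeta(u')-\zeta(u)\le2(u'-u)+\frac14$.
- (E3) $|Y_i(0)|\le W/4$ *for all* $i\le k$.
- (E4) $|M_i(u')-M_i(u)|\le\frac\gamma2(u'-u)+W/4$ *for all* $i\le k$.
- (E5) $|M_l(u)-M_l(u_l^-)|\le\frac\gamma2|u-u_l^-|+K$, *where $u_l^-$ is the first visit to writing band $l$.*

**Proposition 1.**

*(a) For every $S$, with probability at least $0.999$ we have $\zeta(w_T)\ge N-1$.*

*(b) Suppose that $\|\bar z\|_\infty\le K^3\varepsilon\log(2k)$ and $|\bar z_l|\ge K^2\varepsilon$. Then with probability at least $0.998$ we have both $\zeta(w_T)\ge N-1$ and $\xi_l(w_T)=\operatorname{sign}\bar z_l$.*

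*Proof.* (a) Assume (E1) and (E2). Slow time $u$ corresponds to the time
$$t(u)=t_R+\frac{R^2P}{m^2}\int_0^ue^{2\zeta P/m}$$
of $X$. By (E2),
$$t(4N)\le\frac{T'}2+\frac{R^2}{4m}e^{17\kappa}<T',\qquad t(40N)\ge\frac{R^2}m\kappa e^{19\kappa}>T',$$
where the second bound uses only the interval $[39N,40N]$. So training ends at a slow time in $[4N,40N]$. At all such times $\zeta\ge N-\frac14$.

(b) Assume all five events. We first draw two consequences of (E2).

- Crossing the middle half of a band takes time at least $\frac18$. Every time interval of length $12$ contains such a crossing of a holding band. Hence $\int_u^{u'}\alpha\ge\gamma(u'-u)-1$.
- The first and last visits $u_i^-,u_i^+$ to writing band $i$ during $[0,40N]$ satisfy $u_i^-\ge j_0$, $u_i^+-u_i^-\le5$ and $u_i^+\le4N$. Hence $\int|b_i|/\varepsilon\le CK^3\log(2k)\le W/4$.

Suppose the process has stayed in $\mathcal R$ up to $u'$. Suppose also that the applicable well satisfies $-\phi'_{j,i}(Y_i)=e$ throughout $[u,u']$, for a fixed $e\in\{\pm1\}$. Then (8) gives
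$$e\big(Y_i(u')-Y_i(u)\big)\ge\frac{3\gamma}4(u'-u)-2-|M_i(u')-M_i(u)|-\int_u^{u'}\frac{|b_i|}\varepsilon. \tag{9}$$

*Step 1: the process stays in $\mathcal R$.* Suppose it first reaches the boundary at time $u'$, say with $Y_i(u')=2W$. By (E3) there is a last earlier time $u$ with $Y_i(u)=W$. Both wells have slope $1$ above $W$. So (9) and (E4) give $-W\ge-2-W/2$, a contradiction.

*Step 2: $|Y_l(u_l^-)|\le K+3$.* Before $u_l^-$ the single well applies and $b_l=0$. Suppose $Y_l(u_l^-)>1$; the negative case is symmetric.

If $Y_l>1$ on all of $[0,u_l^-]$, then (9), (E3) and (E5) give $W/4\ge\gamma j_0/4-2-K$. This is false because $j_0\ge KW$. So there is a last time $u<u_l^-$ with $Y_l(u)=1$. Then (9) and (E5) give $1-Y_l(u_l^-)\ge-2-K$, as claimed.

*Step 3: the sign is written.* Assume $\bar z_l>0$; the other case is symmetric. On $[u_l^-,u_l^+]$ we have $\int b_l/\varepsilon\ge cK^2$, and the holding force contributes at most $5$ in absolute value. By (8), (E5) and Step 2,
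$$Y_l(u_l^+)\ge cK^2-2K-11\ge4K.$$

*Step 4: the sign is kept.* After $u_l^+$ the double well applies and $b_l=0$. Suppose $Y_l$ first returns to $K$ at a time $u'\le40N$.

If $Y_l\le W-1$ on $[u_l^+,u']$, we use (E5) at both endpoints to get
$$|M_l(u')-M_l(u_l^+)|\le\tfrac\gamma2(u'-u_l^+)+2K+1.$$
Then (9) gives $-3K\ge-2K-3$, which is false.

Otherwise, apply (9) and (E4) from the last time before $u'$ at which $Y_l=W-1$. This gives $K-W+1\ge-2-W/4$, which is also false.

Hence $Y_l>K$, and so $\xi_l=1$, throughout $[4N,40N]$. ∎

### 3.4 From Stored Signs to Generalization Error

From here on $K$ is fixed, and constants may depend on it. The first lemma covers runs long enough to resolve the sampling fluctuations of $\bar z$.

**Lemma 5.** *Let the parameters be admissible, with $P=K^5n$, $n\ge K^{10}$ and $k\le n$. If $\mathcal D$ is uniform on $\{\pm1\}^k$, then $\mathbb E[\mathrm{err}(w_T)]\ge c\sqrt{k/n}$.*

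*Proof.* The writing term contributes at most $(A/\beta)\|\bar z\|$ to $|\mathrm{err}|$, and it vanishes when $\zeta\ge N-1$. Also $\mathbb E_z\Gamma(\xi;z)=0$. By Proposition 1(a),
$$\frac\beta A\,\mathbb E[\mathrm{err}(w_T)]\ge\mathbb E\Big[\frac{\omega_*}n\sum_i\Gamma(\xi;z_i)\Big]-0.001\sqrt{k/n}.$$
A multilinear function attains its maximum over the cube at a vertex. Hence $\frac1n\sum_i\Gamma(\xi;z_i)\ge\vartheta\langle\xi,\bar z\rangle-Z$, where
$$Z=\max_{e\in\{\pm1\}^k}\frac1n\sum_i\big(\vartheta\langle e,z_i\rangle-\sin(\vartheta\langle e,z_i\rangle)\big)\ge0.$$

*The linear term.* The hypotheses of Proposition 1(b) now read $\sqrt n\,\|\bar z\|_\infty\le\sqrt K\log(2k)$ and $\sqrt n\,|\bar z_l|\ge K^{-1/2}$. By the Hoeffding and Berry–Esseen inequalities, they fail with probability at most $0.03$. So $\omega_*\xi_l=\operatorname{sign}\bar z_l$ with probability at least $0.96$. The Khintchine and Cauchy–Schwarz inequalities give
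$$\mathbb E[\omega_*\xi_l\bar z_l]\ge\frac{2^{-1/2}-2\sqrt{0.04}}{\sqrt n}\ge\frac{0.3}{\sqrt n}.$$
Summing over $l$, the linear term contributes at least $0.018\sqrt{k/n}$.

*The remainder.* Fix $e$, and put $x=\vartheta\langle e,z\rangle$ and $\nu=\sqrt{k/n}\le1$. The variable $x-\sin x$ is symmetric and has absolute value at most $x^2/2$. Since $16x$ is $1$-sub-Gaussian, $\mathbb Ee^{64x^2}\le\sqrt2$. The inequality $\cosh(\nu t)-1\le\nu^2(\cosh t-1)$ then gives
$$\mathbb E\,e^{128\nu(x-\sin x)}\le1+\nu^2(\sqrt2-1)\le e^{\nu^2/2}.$$
Bounding the maximum of the exponentials by their sum,
$$\mathbb EZ\le\frac{k\log2+n\nu^2/2}{128\,\nu n}\le0.01\sqrt{k/n}.$$
Altogether $\mathbb E[\mathrm{err}(w_T)]\ge0.007(A/\beta)\sqrt{k/n}$. ∎

A shorter run can resolve only a larger bias. This still forces a proportionate error.

**Lemma 6.** *Let the parameters be admissible, with $k=1$ and $K^{10}\le P\le n$. Then some $\mathcal D$ has $\mathbb E[\mathrm{err}(w_T)]\ge c\sqrt P/n$.*

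*Proof.* For $k=1$ the loss has the form $f_0(w)-(A/\beta)\,z\,g(w)$. Here $|g|\le1$, and $g=\xi_1\sin\frac1{16}$ when $\zeta\ge N-1$.

Let $z\in\{\pm1\}$ have mean $p$, and put $\Psi(p)=\mathbb E_p[g(w_T)]$. Differentiating the product measure in $p$ gives
$$\mathbb E_p[\mathrm{err}(w_T)]=\frac A\beta\,\mathbb E_p[(\bar z-p)g(w_T)]=\frac A\beta\cdot\frac{1-p^2}n\,\Psi'(p).$$
Let $p_0=2K^2\varepsilon\le\frac12$. Since $n\varepsilon^2\ge1$, Chebyshev's inequality gives $|\bar z-p|\le K^2\varepsilon$ with probability at least $0.99$. So Proposition 1(b) yields
$$\pm\Psi(\pm p_0)\ge0.988\sin\tfrac1{16}-0.012\ge0.04.$$
By the mean value theorem, some $|p|\le p_0$ has $\Psi'(p)\ge0.04/p_0\ge c\sqrt P$. ∎

Choosing the parameters now gives the main result.

**Theorem 3.** *For every $\beta>0$ there are $c,C>0$ such that, for all $n,d\ge1$ and $T\ge1$,*
$$\mathrm{Gen}(n,d,T)\ge c\min\Big\{1,\frac{\sqrt{\min(T,d)}}n\Big\}.$$
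*If $d\ge Cn\log(2n)$, then also*
$$\mathrm{Gen}(n,d,T)\ge c\min\Big\{1,\frac{\sqrt{d\log(1+T/d)}}n\Big\}.$$

*Proof.* Let $m=\lfloor\min\{d-2,\ T/(eK),\ n^2\}\rfloor$. When we use the construction, the loss depends only on the first $m+2$ coordinates.

*Case I: $m<K^{20}$.* Then $\min(d,T,n^2)\le C$, so error $c/n$ suffices. The appendix gives a one-dimensional example with this error.

*Case II: $K^{20}\le m<K^{10}n$.* The choice $k=1$, $P=m/K^{10}$ is admissible. Lemma 6 gives error $c\sqrt m/n$.

*Case III: $m\ge K^{10}n$.* Then $n\ge K^{10}$. Take $P=K^5n$ and
$$k=\Big\lfloor\min\Big\{n,\ \frac m{36P}\log\frac T{Km},\ \frac12e^{m/(K^5P)}\Big\}\Big\rfloor.$$
These parameters are admissible. Each term in the minimum is at least $\max(1,cm/n)$. So Lemma 5 gives error $c\sqrt m/n$, and the first claim follows.

For the second claim, suppose the minimum defining $m$ is attained by $T/(eK)$ or by $n^2$. Then the first claim suffices, because $d\log(1+T/d)\le T$.

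Otherwise $m=d-2$. If $d\ge4K^{10}n\log(2n)$, we are in Case III and the third term defining $k$ is at least $n$. Since $T\ge eKm$, we have $\log\frac T{Km}\ge c\log(1+T/d)$. Thus $k\ge c\min\{n,\frac dn\log(1+T/d)\}$, and Lemma 5 applies. ∎

## 4 Stability of Langevin Equation in Finite Dimension

We now show that no bounded landscape does better. The proof charges the influence of a sample point to the entropy that the diffusion produces. Throughout this section, $H=(5\beta+2)d$.

### 4.1 Estimating the Entropy Production

Let $0\le U\le\beta$ be smooth with bounded derivatives of all orders. Start the diffusion with generator $\mathcal L=\Delta-\nabla U\cdot\nabla$ at a point $x$, and let $p_t$ be its density. Put $h_t=p_te^U$, so that $\partial_th=\mathcal Lh$. Define
$$Q(t)=-\int p_t\log h_t,\qquad\mathcal I(t)=Q'(t)=\int p_t\|\nabla\log h_t\|^2,\qquad\mathcal J(t)=\int\frac{(\partial_tp_t)^2}{p_t}.$$
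The appendix justifies the integrations by parts below.

**Lemma 7.** *For every $x$ and all $0<t'\le t$:*

- (a) $\int p_th_t\le(2\pi e^{1-5\beta}t)^{-d/2}$;
- (b) $\mathbb E\|X_t-x\|^2\le4e^{5\beta}dt$;
- (c) $Q(t)-Q(t')\le d\big(5\beta+1+\frac12\log(t/t')\big)$;
- (d) $\mathcal J(t)\le2H/t^2$.

*Proof.* Parts (a)–(c) follow Nash [17], keeping track of $d$.

(a) We use Nash's inequality in the form
$$\|h\|_2^{2+4/d}\le\frac2{\pi ed}\|\nabla h\|_2^2\,\|h\|_1^{4/d}.$$
It follows from the Euclidean logarithmic Sobolev inequality and Jensen's inequality [20]. Let $E=\int h_t^2e^{-U}$. Since $\|h_t\|_1\le e^\beta$,
$$E'=-2\int\|\nabla h_t\|^2e^{-U}\le-\pi d\,e^{1-5\beta}E^{1+2/d}.$$
Integrating gives (a).

(b, c) Write $Q(t)=\frac d2\log(2\pi e^{1-5\beta}t)+d\varrho(t)$. By (a) and Jensen's inequality, $\varrho\ge0$.

Let $\Sigma^2=\mathbb E\|X_t-x\|^2$. Since $U\ge0$, the quantity $Q$ is at most the differential entropy of $p_t$, which is at most $\frac d2\log(2\pi e\Sigma^2/d)$. Hence
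$$\Sigma\ge\sqrt{dt}\,e^{\varrho-5\beta/2}.$$
On the other hand, $\partial_tp=\nabla\cdot(p\nabla\log h)$. The Cauchy–Schwarz inequality and concavity of the square root give
$$\Sigma'\le\sqrt{\mathcal I}\le\sqrt d\,\big((2t)^{-1/2}+\sqrt{t/2}\,\varrho'\big).$$
Integrating by parts and using $\varrho\ge0$, we obtain
$$\Sigma\le\sqrt{2dt}\,(1+\varrho/2)\le\sqrt{2dt}\,e^{\varrho/2}.$$
The two bounds on $\Sigma$ force $\varrho\le5\beta+\log2$. This proves (b) and (c).

(d) Let $q=\partial_th/h$. Integration by parts gives
$$\mathcal J=-\int p\,\nabla q\cdot\nabla\log h,\qquad\mathcal J'=-2\int p\|\nabla q\|^2.$$
So $\mathcal J$ is non-increasing and $\mathcal J^2\le-\frac12\mathcal J'\mathcal I$. If $\mathcal J(t)>0$, then $(1/\mathcal J)'\ge2/\mathcal I$ on $[t/2,t]$. By the Cauchy–Schwarz inequality and (c),
$$\frac1{\mathcal J(t)}\ge2\int_{t/2}^t\frac1{\mathcal I}\ge\frac{t^2}{2\big(Q(t)-Q(t/2)\big)}\ge\frac{t^2}{2H}.\qquad∎$$

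### 4.2 Perturbing the Potential

**Theorem 4.** *Suppose that $0\le f\le1$, that $\nabla f$ is Lipschitz in $w$ with any constant, and that $\|\nabla f(w;z)-\nabla f(w;z')\|\le L$. Allow any data-independent initialization. If two samples differ in one point, the corresponding laws of $w_T$ have total variation distance at most*
$$\frac{C_0\,\beta}n\sqrt{H\log\Big(1+\frac{L^2T}{\beta H}\Big)},$$
*where $C_0$ is an absolute constant. Moreover, $I(S;w_T)\le H$.*

By Section 2.1 this implies Theorem 2. Since $\log(1+x)\le x$, it also recovers the bound $O(L\sqrt{\beta T}/n)$ of [1] for bounded objectives.

*Proof.* Mollifying $f$ preserves the hypotheses, and the solutions converge. Total variation and relative entropy are weakly lower semicontinuous. So we may assume bounded derivatives of all orders. We condition on $X_0=x$.

Let $V=\beta(F_{S'}-F_S)$, so that $|V|\le\beta/n$ and $\|\nabla V\|\le\beta L/n$. For $\theta\in[0,1]$, the potential $U=\beta F_S+\theta V$ takes values in $[0,\beta]$.

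Fix a test function $g:\mathbb R^d\to[0,1]$ with bounded derivatives, and put $g_t=e^{(T'-t)\mathcal L}g$. Duhamel's formula gives
$$\frac d{d\theta}\mathbb E\,g(X_{T'})=-\int_0^{T'}\!\!\int p_t\,\nabla V\cdot\nabla g_t\;dt. \tag{10}$$
The process $g_t(X_t)$ is a martingale with values in $[0,1]$. Hence $\mathcal E(t)=2\mathbb E\|\nabla g_t(X_t)\|^2$ satisfies $\int_0^{T'}\mathcal E\le1$.

By the Cauchy–Schwarz inequality, an interval $[0,t_0]$ contributes at most $\beta L\sqrt{t_0}/n$ to (10). If $T'\le2H/L^2$, taking $t_0=T'$ proves the stability claim.

Otherwise take $t_0=H/L^2\le T'/2$. For $t\ge t_0$ we integrate by parts in space:
$$-\int p_t\nabla V\cdot\nabla g_t=\int Vp_t\,\nabla\log h_t\cdot\nabla g_t+\int Vp_t\,\mathcal Lg_t.$$

*The first term.* By the Cauchy–Schwarz inequality and Lemma 7(c), its integral over $[t_0,T']$ has absolute value at most
$$\frac\beta n\sqrt{Q(T')-Q(t_0)}\le\frac\beta n\sqrt{H\big(1+\log(T'/t_0)\big)}.$$

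*The second term on $[t_0,T'/2]$.* Here $g_t=e^{t\mathcal L}g_{2t}$. Writing $p_t(x',\cdot)$ for the transition density from $x'$,
$$\mathcal Lg_t(x')=\int(\partial_tp_t)(x',x'')\big(g_{2t}(x'')-g_t(x')\big)\,dx''.$$
Apply the Cauchy–Schwarz inequality and Lemma 7(d) at $x'$, then average over $x'=X_t$. This gives
$$\mathbb E|\mathcal Lg_t(X_t)|\le\frac{\sqrt{2H}}t\Big(\int_t^{2t}\mathcal E\Big)^{1/2}.$$
Since $\int_{t_0}^{T'/2}\frac{dt}t\int_t^{2t}\mathcal E\le\log2$, this part contributes at most $\frac\beta n\sqrt{2H\log(T'/t_0)}$.

*The second term on $[T'/2,T']$.* Use $\mathcal Lg_t=-\partial_tg_t$ and integrate by parts in time. As $\|\partial_tp_t\|_1\le\sqrt{\mathcal J(t)}\le\sqrt{2H}/t$, this part contributes at most $\frac\beta n(2+\sqrt{2H})$.

Adding the contributions and integrating over $\theta$ proves the stability claim.

Finally, Lemma 7(a) bounds the differential entropy of $p_t$ from below, and Lemma 7(b) bounds its second moment. Together they give
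$$D_{KL}\big(p_t\,\big\|\,\mathcal N(x,4e^{5\beta}tI_d)\big)\le\tfrac d2\log(4e^{10\beta})\le H.$$
This Gaussian does not depend on $S$. Therefore $I(S;w_T)\le I(S;w_T\mid w_0)\le H$. ∎

## 5 Consequences for PAC-Bayesian Bounds and Discrete-Time SGLD

### 5.1 Discounting Old Gradients Excludes the Fast Rate

Without regularization, the PAC-Bayesian bound of [1] gives the gradient at time $t$ a weight of order $((1+t)/(1+T))^{1/4}$. Define
$$\mathcal C_a=\int_0^T\Big(\frac{1+t}{1+T}\Big)^a\,\mathbb E\sup_z\|\nabla f(w_t;z)\|^2\,dt.$$
In continuous-time notation, the leading term of that bound is $O(\sqrt{\mathcal C_{1/4}/n})$. One might hope to merge the two theories of [1] into a bound $O(\sqrt{\mathcal C_a}/n)$, perhaps with a smaller exponent $a>0$. This is impossible.

**Theorem 5.** *For all large $n$ there are $d$, $T$, $f\in\mathcal F_d$ and $\mathcal D$ with*
$$\mathbb E[\mathrm{err}(w_T)]\ge c\qquad\text{and}\qquad\mathcal C_a\le\frac{Cn\log n}a\quad\text{for every }a>0.$$
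*So no bound of the form $O(n^{-b}\sqrt{\mathcal C_a})+o(1)$ holds with $b>\frac12$.*

*Proof.* Take $k=n$, $P=K^5n$, $m=\lceil K^{10}n\log(2n)\rceil$ and $T=Kme^{36kP/m}$. These are admissible, and Lemma 5 gives constant error.

A ball of radius $\rho$ has volume at most $(2\pi e\rho^2/d)^{d/2}$. By Lemma 7(a) and the Cauchy–Schwarz inequality,
$$\mathbb P(\|X_t\|\le\rho)\le\Big(\frac{e^{5\beta}\rho^2}{dt}\Big)^{d/4}.$$
Integrating this tail bound gives $\mathbb E\|X_t\|^{-2}\le2e^{5\beta}/(dt)$. Lemma 2 then yields $\mathbb E\sup_z\|\nabla f(w_t;z)\|^2\le Cd/(1+t)$. Hence $\mathcal C_a\le Cd/a$. ∎

### 5.2 Transfer to SGLD

**Proposition 2.** *Let $f\in\mathcal F_d$. Run single-sample SGLD for $T/\eta$ steps of size $\eta\le\min\{1,1/(2\beta)\}$. For every $S$, its output is within $C\sqrt{\eta dT}$ of $w_T$ in total variation.*

The proof is in the appendix. Since $\mathrm{Gen}\ge c/n$, Theorems 1 and 2 hold for SGLD at every step size $\eta\le c/(n^2dT)$. In particular, the dependence on $n$ and $T$ in the SGLD stability bound of [1] is optimal even for bounded, smooth losses at constant temperature.

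## 6 Conclusion

A bounded loss and a high temperature do not by themselves prevent Langevin dynamics from overfitting. Free diffusion produces entropy at rate about $d/t$, and a landscape of low ripples can spend order $n$ units of it to store one bit about the sample. The worst-case error therefore has order $\min\{1,\sqrt{d\log(1+T/d)}/n\}$ whenever $T\le d$ or $d\ge Cn\log n$.

When $d<Cn\log n$ and $T\gg d$, our bounds may differ by a factor of up to $\sqrt{\log(T/d)}$. We have not determined the sharp dependence on $\beta$, and our SGLD statement requires small steps.

## A Appendix

### A.1 Omitted Proofs in Section 3

**Proof of Lemma 4.** Apart from one term $e^{-36}$, each failure probability below tends to zero as $K\to\infty$, uniformly over admissible parameters.

(E1) We have $\mathbb P(\|X_0\|\ge R)\le d/R^2\le C/K$. Inside the ball of radius $R$ the motion is free, so its expected exit time is at most $R^2/(2d)$. By Markov's inequality, the exit time exceeds $T'/2$ with probability at most $e^{-18\kappa}\le e^{-36}$. From now on we condition on $\|X_0\|<R$.

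(E2) By (7), it suffices that $\sqrt2\,\varepsilon B$ oscillates by at most $\frac18$ on each interval $[i,i+1]$ with $i<40N$. By (2), this fails with probability at most $CNe^{-cP}$. Here $N\le4P+4$ and $P\ge K^2$.

(E3) By rotational symmetry, $y(0)/m$ is uniform on the unit sphere. Each of its coordinates exceeds $x$ in absolute value with probability at most $2e^{-dx^2/2}$. Taking $x=\varepsilon/(4K)$ bounds the failure probability by $2ke^{-W/(32K)}$.

(E4) Apply the first inequality of (2) with $x=W/10$ to each $M_i$, restarted at each integer time. Compare both $M_i(u)$ and $M_i(u')$ with $M_i(\lfloor u\rfloor)$. This gives (E4) except with probability $CkNe^{-cW}$. That is small because $N\le2KW+2k+4$ and $W\ge K^4\log(2k)$.

(E5) For $u\ge u_l^-$, the first inequality of (2) gives failure probability $2e^{-cK}$.

For earlier times, let $\varsigma_i$ be the first time that $\zeta=2(j_0+l)-1-i$. Then $\varsigma_0=u_l^-$, and the intervals $[\varsigma_i,\varsigma_{i-1}]$ with $1\le i\le2(j_0+l)-1$ cover $[0,u_l^-]$. Apply the second inequality of (2) at each stopping time $\varsigma_i$. Except with probability $\sum_i2e^{-c(i+K)}$,
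$$\sup_{0\le h\le5i}|M_l(\varsigma_i+h)-M_l(\varsigma_i)|\le\frac{\gamma i}8+\frac K4\qquad\text{for all }i.$$
On (E2) we have $u_l^--\varsigma_i\le5i$. Also every $u\in[\varsigma_i,\varsigma_{i-1}]$ satisfies $u_l^--u\ge(i-2)/2$. Hence
$$|M_l(u)-M_l(u_l^-)|\le\frac{\gamma i}4+\frac K2\le\frac\gamma2(u_l^--u)+K.\qquad∎$$

**The example for Case I of Theorem 3.** Let $z$ be uniform on $\{\pm1\}$. With $x$ equal to the first coordinate of $w$ divided by $\sqrt T$, take $f=\frac12(1-z\tanh x)\in\mathcal F_d$. After rescaling time to $[0,1]$,
$$x_t=x_t^0+\frac{\bar z}2\int_0^t\operatorname{sech}^2(x_{t'})\,dt'.$$
Here $x^0$ is a centered Brownian motion, independent of $S$, with variance rate $2/\beta$ and initial variance at most $1$.

The quantity $\bar z(\tanh x_1-\tanh x_1^0)$ is always nonnegative. It is at least $c\bar z^2$ on the event $\sup_{t\le1}|x_t^0|\le1$, which has probability at least $c$. Therefore
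$$\mathbb E[\mathrm{err}(w_T)]=\tfrac12\mathbb E[\bar z\tanh x_1]\ge c/n.\qquad∎$$

### A.2 Omitted Proofs in Sections 4 and 5

**Regularity in Section 4.** Let $\Omega=\frac14\|\nabla U\|^2-\frac12\Delta U$, and let $\mathsf b$ be a standard Brownian bridge. By the Feynman–Kac formula, the ratio of $p_t(x,x')$ to the $\mathcal N(x,2tI_d)$ density is
$$e^{(U(x)-U(x'))/2}\;\mathbb E\exp\Big(-t\int_0^1\Omega\big(x+\theta(x'-x)+\sqrt{2t}\,\mathsf b_\theta\big)\,d\theta\Big).$$
For $t$ in a compact subset of $(0,\infty)$, the logarithm of this ratio is bounded together with all its derivatives. So $p_t$ has Gaussian tails, and the derivatives of $\log p_t$ grow at most polynomially. This justifies every differentiation under the integral and every integration by parts in Section 4.

**Proof of Proposition 2.** First compare SGLD with the full-gradient Euler scheme. From a common point $w$, put
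$$v_i=\sqrt{\eta\beta/2}\,\big(\nabla f(w;z_i)-\nabla F_S(w)\big).$$
Then $\sum_iv_i=0$ and $\|v_i\|^2\le2\eta\beta\le1$. The one-step $\chi^2$-divergence is
$$\frac1{n^2}\sum_{i,j}\big(e^{\langle v_i,v_j\rangle}-1-\langle v_i,v_j\rangle\big)\le4\eta^2\beta^2.$$
By the chain rule, the relative entropy between the two runs is at most $4\beta^2\eta T$.

Next compare the Euler scheme with (1). Since $\nabla F_S$ is $1$-Lipschitz and bounded by $1$, Girsanov's theorem bounds their relative entropy by $\frac{\beta T}4(\eta^2+2\eta d/\beta)$. Pinsker's inequality and the triangle inequality finish the proof. ∎
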